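# A Short Proof of a Shrinking Projection Theorem for Generalized Mixed Equilibrium Problems, Variational Inclusions and Quasi-Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kumam, Jaiboon, Kumam and Singta (2010) that a shrinking projection method in a Hilbert space converges strongly to the nearest common solution, assumed to exist, of an equilibrium problem, a variational inclusion and finitely many fixed point problems. The proof rests on two elementary inequalities and uses only norm limits. Two requirements are implicit in the original paper and cannot be omitted: the iterates must stay in the domains of the mappings, and the averaging weights must have a nondegenerate limit. We need the second only along a subsequence. We keep the original monotonicity, semicontinuity and step size assumptions, drop the coercivity or boundedness assumption, and replace Lipschitz continuity of the quasi-nonexpansive mappings by closedness of their graphs.

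## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The arrow $\to$ denotes convergence in norm, and *closed graph* refers to the norm topology of $H\times H$. We use three classes of mappings.

(1) A mapping $T:C\to C$ with fixed point set $\operatorname{Fix}(T)$ is *quasi-nonexpansive* if
$$\|Tx-p\|\le\|x-p\|,\quad \forall x\in C,\ p\in \operatorname{Fix}(T).$$

(2) For $E\subset H$ and $\mu>0$, a mapping $G:E\to H$ is *$\mu$-inverse-strongly monotone* if
$$\langle Gx-Gy,x-y\rangle\ge\mu\|Gx-Gy\|^2,\quad \forall x,y\in E.$$
By the Cauchy–Schwarz inequality, such a mapping is $1/\mu$-Lipschitz.

(3) A mapping $Q:H\to2^H$ is *monotone* if $\langle x-y,f-g\rangle\ge0$ whenever $f\in Qx$ and $g\in Qy$. It is *maximal monotone* if it also has no proper monotone extension.

The *variational inclusion problem* for $G$ and $Q$ has the solution set
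$$I(G,Q)=\{x\in E:-Gx\in Qx\}.$$
Given $F:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R\cup\{+\infty\}$ and $A:C\to H$, the *generalized mixed equilibrium problem* asks for $x\in C$ with $\varphi(x)<\infty$ and
$$F(x,y)+\langle Ax,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.$$
Its solution set is $\mathrm{GMEP}(F,\varphi,A)$. The case $A=0$, $\varphi=0$ is the equilibrium problem of [1]. The case $F=0$, $\varphi=0$ is the variational inequality, with solution set $\mathrm{VI}(C,A)$.

In 2008, Takahashi, Takeuchi and Kubota [2] introduced the shrinking projection method for nonexpansive mappings. It projects one initial point onto a decreasing sequence of convex sets. In 2009, Kimura and Takahashi [3] derived its convergence from the Mosco convergence of these sets. In the same year, Cholamjiak and Suantai [4] combined a generalized equilibrium problem, a variational inclusion and finitely many Lipschitz quasi-nonexpansive mappings in one hybrid scheme.

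In 2010, Kumam, Jaiboon, Kumam and Singta [5, Theorem 3.3] stated the strong convergence of the scheme (3.5) below. Their proof estimates each residual separately and then studies weak cluster points. It uses a resolvent lemma for bifunctions, two lemmas from [4], a maximality theorem for sums, Opial's condition and the Kadec–Klee property.

In 2014, Bauschke, Chen and Wang [6] treated a single quasi-nonexpansive mapping by first showing that the iterates form a Cauchy sequence, which makes demiclosedness unnecessary. In 2026, Uba [7] followed this order for a related parallel scheme in Banach spaces. There the limit is still identified by a separate argument for each kind of constraint, with the help of quoted resolvent lemmas.

In this paper, we prove the theorem of [5] by observing that the distances from the successive points of one iteration to a solution form a decreasing chain. The two ends of the chain have the same limit, so all its terms do. One lemma then handles the equilibrium step and both inclusion steps, and a second handles the fixed point step. Each lemma gives the convergence of the intermediate points and identifies the limit at the same time. Compared with [5] and [7], we need no separate estimate or limiting argument for the equilibrium problem. The theorems of Minty and Fan serve only to show that the iterates exist. Remark 3.4 compares our hypotheses with those of [5], including the conditions on weights and domains that are implicit there.

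The ingredients have known sources, and our contribution is their arrangement into a short complete proof. Proving convergence before identifying the limit comes from [3, 6]. The passage from a bifunction to a monotone operator is that of [8, 9]. Inequality (3.3) is a form of the known averagedness of the forward–backward mapping [10, Proposition 26.1]. Squeezing a chain of distances goes back to Bruck and Reich [11]. The downward induction in Lemma 3.2 follows [12] and [13, Lemma 14].

## 2. Preliminaries

The metric projection $P_S$ onto a nonempty closed convex set $S\subset H$ satisfies
$$\|y-P_Sx\|^2+\|P_Sx-x\|^2\le\|y-x\|^2,\quad\forall x\in H,\ y\in S.\tag{2.1}$$
For $x,y\in H$ and $\gamma\in[0,1]$, we have
$$\|\gamma x+(1-\gamma)y\|^2=\gamma\|x\|^2+(1-\gamma)\|y\|^2-\gamma(1-\gamma)\|x-y\|^2.\tag{2.2}$$
A maximal monotone mapping $M$ has closed graph. Indeed, by maximality, its graph is the set of pairs $(x,f)$ such that $\langle x-y,f-g\rangle\ge0$ for all $y\in H$ and $g\in My$.

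We quote two classical results.

**Lemma 2.1** (Minty [14]). *Let $M:H\to2^H$ be maximal monotone, $x\in H$ and $\lambda>0$. Then exactly one $y\in H$, denoted by $J_{M,\lambda}x$, satisfies $(x-y)/\lambda\in My$.*

**Lemma 2.2** (Fan [15]). *Let $D$ be a nonempty subset of a Hausdorff topological vector space, and let $S(y)$, $y\in D$, be compact subsets of that space. Suppose that the convex hull of each finite set $\{y_1,\dots,y_k\}\subset D$ lies in $\bigcup_jS(y_j)$. Then $\bigcap_{y\in D}S(y)\ne\emptyset$.*

As in [5], $\varphi$ is proper, convex and lower semicontinuous, and $F$ satisfies the following conditions for all $x,y\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $F(\cdot,y)$ is weakly upper semicontinuous;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Put $D=\{y\in C:\varphi(y)<\infty\}$. Define $Q_Fu=\emptyset$ for $u\notin C$, and
$$Q_Fu=\{w\in H:\ \varphi(u)-F(u,y)+\langle w,y-u\rangle\le\varphi(y),\ \forall y\in D\},\quad u\in C.\tag{2.3}$$
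Then $Q_Fu$ is empty unless $u\in D$, and by definition $\mathrm{GMEP}(F,\varphi,A)=I(A,Q_F)$.

**Lemma 2.3.** *Under these assumptions on $F$ and $\varphi$:*

(1) *$Q_F$ is monotone and has closed graph;*

(2) *for $x\in H$ and $r>0$, exactly one $u$ satisfies $(x-u)/r\in Q_Fu$.*

*Proof.* (1) Let $w\in Q_Fu$ and $w'\in Q_Fu'$. Test (2.3) at $y=u'$ and $y=u$, respectively, and add. This gives
$$\langle w-w',u-u'\rangle\ge-F(u,u')-F(u',u)\ge0.$$
The graph is closed because, for each $y$, the left side of the inequality in (2.3) is lower semicontinuous in $(u,w)\in C\times H$.

(2) Two solutions $u,u'$ satisfy $-\|u-u'\|^2\ge0$ by monotonicity, so they coincide. For existence, we need a point common to the sets
$$S(y)=\{u\in C:h(u,y)\le0\},\quad y\in D,$$
where
$$h(u,y)=\varphi(u)-\varphi(y)-F(u,y)+\tfrac1r\langle u-x,u-y\rangle.$$
The function $h(\cdot,y)$ is weakly lower semicontinuous. By (A2), $\varphi(u)-F(u,y)\ge\varphi(u)+F(y,u)$. The right side is proper, convex and lower semicontinuous in $u$, so it has a continuous affine minorant. The quadratic term in $h$ therefore makes $S(y)$ bounded, and so $S(y)$ is weakly compact.

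If $u$ is a convex combination of $y_1,\dots,y_k\in D$, then $u\in D$, $h(u,u)=0$, and $h(u,\cdot)$ is concave. Hence $h(u,y_j)\le0$ for some $j$. Lemma 2.2 now applies in the weak topology. □

## 3. Main Results

Let $T_1,\dots,T_N:C\to C$ and $\gamma_n=(\gamma_{n,1},\dots,\gamma_{n,N})\in[0,1]^N$. The *K-mapping* $K_n:C\to C$ of [5], which is the W-mapping of [4, 12], is given by
$$U_{n,0}=I,\qquad U_{n,i}=\gamma_{n,i}T_iU_{n,i-1}+(1-\gamma_{n,i})I\quad(1\le i\le N),\qquad K_n=U_{n,N},\tag{3.1}$$
where $I$ is the identity. We write $\Gamma=(0,1)^{N-1}\times(0,1]$ for the set of nondegenerate weights.

The first lemma covers the equilibrium step and both inclusion steps.

**Lemma 3.1.** *Let $Q:H\to2^H$ be monotone with closed graph, let $G:E\to H$ be $\mu$-inverse-strongly monotone, and let $p\in I(G,Q)$.*

(1) *If $s\in E$, $t\in H$ and $\rho>0$ satisfy*
$$\frac{s-t}{\rho}-Gs\in Qt,\tag{3.2}$$
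*then*
$$\|t-p\|^2+\Big(1-\frac{\rho}{2\mu}\Big)\|s-t\|^2\le\|s-p\|^2.\tag{3.3}$$

(2) *Let $(s_n,t_n,\rho_n)$ satisfy (3.2), with all $\rho_n$ in a compact subinterval of $(0,2\mu)$. If $s_n\to q\in E$ and $\|t_n-p\|\to\|q-p\|$, then $t_n\to q$ and $q\in I(G,Q)$.*

*Proof.* (1) Put $g=Gs-Gp$. Since $-Gp\in Qp$ and $Q$ is monotone,
$$\frac1\rho\langle s-t,t-p\rangle\ge\langle g,t-p\rangle\ge\mu\|g\|^2-\langle g,s-t\rangle\ge-\frac{\|s-t\|^2}{4\mu}.$$
The second inequality is inverse-strong monotonicity, and the third follows by completing the square. Insert this into $\|s-p\|^2=\|t-p\|^2+\|s-t\|^2+2\langle s-t,t-p\rangle$.

(2) By (3.3), $s_n-t_n\to0$. Thus $t_n\to q$, and the left side of (3.2) tends to $-Gq$. The graph of $Q$ is closed, so $-Gq\in Qq$. □

The second lemma is its counterpart for the fixed point step.

**Lemma 3.2.** *Let $T_1,\dots,T_N:C\to C$ be quasi-nonexpansive with closed graphs, and let $p$ be a common fixed point.*

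(1) *For $v\in C$ and $1\le i\le N$,*
$$\|U_{n,i}v-p\|^2+(1-\gamma_{n,i})\|U_{n,i}v-v\|^2\le\|v-p\|^2.\tag{3.4}$$

(2) *Let $\{\gamma_n\}$ converge to a point of $\Gamma$, and let $v_n\in C$. If $v_n\to q$ and $K_nv_n\to q$, then $T_iq=q$ for every $i$.*

*Proof.* (1) Put $t=T_iU_{n,i-1}v$ and $\gamma=\gamma_{n,i}$. By induction on $i$, $\|t-p\|\le\|U_{n,i-1}v-p\|\le\|v-p\|$. So (2.2) gives
$$\|U_{n,i}v-p\|^2+\gamma(1-\gamma)\|t-v\|^2\le\|v-p\|^2.$$
It remains to note that $\|U_{n,i}v-v\|^2=\gamma^2\|t-v\|^2\le\gamma\|t-v\|^2$.

(2) Suppose that $U_{n,i}v_n\to q$, as is the case for $i=N$, and put $w_n=U_{n,i-1}v_n$. Since $\lim_n\gamma_{n,i}>0$, (3.1) gives $T_iw_n\to q$. From
$$\|T_iw_n-p\|\le\|w_n-p\|\le\|v_n-p\|$$
we get $\|w_n-p\|\to\|q-p\|$. If $i>1$, then (3.4) at the index $i-1$ yields $w_n\to q$, because $\lim_n\gamma_{n,i-1}<1$. If $i=1$, then $w_n=v_n\to q$. The graph of $T_i$ is closed, so $T_iq=q$. As $U_{n,i-1}v_n\to q$, we may repeat the argument with $i-1$, down to $i=1$. □

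We can now prove the convergence theorem.

**Theorem 3.3.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $E=C$ or $E=H$. Let $F$ satisfy (A1)–(A4), and let $\varphi:C\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Let $T_1,\dots,T_N:C\to C$ be quasi-nonexpansive with closed graphs. Let $A:C\to H$ and $B:E\to H$ be $\beta$- and $\xi$-inverse-strongly monotone, respectively, and let $M:H\to2^H$ be maximal monotone. Suppose that*
$$\Theta:=\bigcap_{i=1}^N\operatorname{Fix}(T_i)\cap\mathrm{GMEP}(F,\varphi,A)\cap I(B,M)\ne\emptyset.$$
*Starting from $x_0\in H$, $C_1=C$ and $x_1=P_Cx_0$, define $u_n\in C$ and the other iterates by*
$$\begin{gathered}
F(u_n,y)+\varphi(y)-\varphi(u_n)+\langle Ax_n,y-u_n\rangle+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_n=J_{M,\delta_n}(u_n-\delta_nBu_n),\\
v_n=J_{M,\lambda_n}(y_n-\lambda_nBy_n),\\
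z_n=\alpha_nx_n+(1-\alpha_n)K_nv_n,\\
C_{n+1}=\{z\in C_n:\|z_n-z\|\le\|x_n-z\|\},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{gathered}\tag{3.5}$$
*Here $By_n$ and $K_nv_n$ are assumed to make sense, that is, $y_n\in E$ and $v_n\in C$. This is automatic if $Mx=\emptyset$ for all $x\notin C$. Assume that*

(i) *$\{\alpha_n\}\subset[0,e]$, where $0\le e<1$;*

(ii) *$\{\delta_n\},\{\lambda_n\}\subset[a,b]$, where $0<a<b<2\xi$;*

(iii) *$\{r_n\}\subset[c,d]$, where $0<c<d<2\beta$;*

(iv) *some subsequence of $\{\gamma_n\}\subset[0,1]^N$ converges to a point of $\Gamma$.*

*Then $\Theta$ has a unique point $P_\Theta x_0$ nearest to $x_0$, and $\{x_n\}$, $\{u_n\}$, $\{y_n\}$, $\{v_n\}$ and $\{z_n\}$ all converge strongly to it.*

*Proof.* Let $p\in\Theta$ be arbitrary. The proof has three steps.

*Step 1. Each $C_n$ is closed and convex and contains $\Theta$.*

This holds for $C_1$. If it holds for $C_n$, then $x_n$ exists, and so do $u_n,y_n,v_n$, by Lemmas 2.3(2) and 2.1. The first three lines of (3.5) are exactly the relation (3.2), with $(s,t,\rho,G,Q)$ equal to
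$$(x_n,u_n,r_n,A,Q_F),\qquad(u_n,y_n,\delta_n,B,M),\qquad(y_n,v_n,\lambda_n,B,M).\tag{3.6}$$
Hence (3.3) and (3.4) give
$$\|K_nv_n-p\|\le\|v_n-p\|\le\|y_n-p\|\le\|u_n-p\|\le\|x_n-p\|.\tag{3.7}$$
It follows that $\|z_n-p\|\le\|x_n-p\|$, so $p\in C_{n+1}$. The set $C_{n+1}$ is closed and convex, since it is cut out of $C_n$ by the affine inequality $2\langle x_n-z_n,z\rangle\le\|x_n\|^2-\|z_n\|^2$.

*Step 2. The sequences $\{x_n\}$, $\{z_n\}$ and $\{K_nv_n\}$ have a common limit $q$.*

For $m\ge n$ we have $x_m\in C_n$, so (2.1) gives
$$\|x_m-x_n\|^2\le\|x_m-x_0\|^2-\|x_n-x_0\|^2.$$
Thus $\|x_n-x_0\|$ is nondecreasing. It is bounded by $\|p-x_0\|$, so it converges, and the same inequality shows that $\{x_n\}$ is Cauchy. Its limit $q$ lies in every $C_n$. Therefore $\|z_n-q\|\le\|x_n-q\|\to0$, and by (i),
$$K_nv_n=x_n+\frac{z_n-x_n}{1-\alpha_n}\to q.$$

*Step 3. The remaining sequences converge to $q$, and $q=P_\Theta x_0$.*

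Both ends of (3.7) tend to $\|q-p\|$, hence so does every term. Apply Lemma 3.1(2) to the three entries of (3.6) in turn. The first gives $u_n\to q$ and $q\in\mathrm{GMEP}(F,\varphi,A)$. The second gives $y_n\to q$ and $q\in I(B,M)$. The third gives $v_n\to q$. Lemma 3.2(2), applied along the subsequence in (iv), now shows that every $T_i$ fixes $q$. So $q\in\Theta$.

Finally, take $S=C_n$, $x=x_0$ and $y=p$ in (2.1), and let $n\to\infty$:
$$\|p-q\|^2+\|q-x_0\|^2\le\|p-x_0\|^2.$$
Since $p\in\Theta$ was arbitrary, $q$ is the unique point of $\Theta$ nearest to $x_0$. □

*Remark 3.4.* Theorem 3.3 contains [5, Theorem 3.3], read with the two requirements that its proof uses but its statement omits.

(a) *Weights.* The printed statement has no nondegeneracy condition on $\gamma_n$, and without one it is false (Example 3.5). Its proof relies on [5, Lemmas 3.1 and 3.2], which together require the whole sequence $\{\gamma_n\}$ to converge to a point of $\Gamma$. Condition (iv) is weaker.

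(b) *Domains.* The statement in [5] defines $B$ on $C$, while the proof takes its domain to be $H$ and uses $v_n\in C$. Our two choices of $E$ cover both readings. The requirement $v_n\in C$ does not follow from the other hypotheses. Take $H=E=\mathbb R$, $C=[0,1]$, $B=I$, $T_i=I$, and $F,\varphi,A,M$ all zero. For $x_0=1$, $\delta_1=3/2$ and $\lambda_1=1/2$, we get $v_1=-1/4$, so $K_1v_1$ is undefined.

(c) *Hypotheses removed.* We do not use the coercivity or boundedness alternatives (B1) and (B2) of [5]. The Lipschitz mappings considered there have closed graphs, and we use no other consequence of the Lipschitz condition.

*Example 3.5.* Let $H=C=\mathbb R$ and $x_0=1$, and let $F,\varphi,A,B,M$ be zero, so that $u_n=y_n=v_n=x_n$. Take any constant weight vector in $[0,1]^N\setminus\Gamma$. If its $j$th entry is $0$, put $T_j=-I$. If no entry is $0$, then the $j$th entry is $1$ for some $j<N$, and we put $T_j=T_{j+1}=-I$. Let the other $T_i$ be $I$. In both cases $K_n=I$, so $x_n=1$ for all $n$, whereas $\Theta=\{0\}$. Thus $\Gamma$ cannot be enlarged in (iv).

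Nor is it enough that each $\gamma_n$ lie in $\Gamma$. Take $N=2$, $T_1=0$, $T_2=I$, $\alpha_n=1/2$ and $\gamma_n=(2^{-n},1-2^{-n})$. Again $\Theta=\{0\}$, but
$$x_{n+1}=\tfrac12(x_n+z_n)=\big(1-\tfrac14\gamma_{n,1}\gamma_{n,2}\big)x_n,$$
so $x_n\ge3/4$ for all $n$.

The use of norm limits also closes a gap. The Opial argument in [5, (3.68)] treats the K-mapping as nonexpansive in order to show that a weak limit of approximate fixed points is fixed. That implication fails for Lipschitz quasi-nonexpansive mappings.

*Example 3.6.* Let $C$ be the closed ball of radius $2$ about $0$ in $\ell^2$, and let $\{e_k\}$ be the standard basis. Put
$$m(x)=\sup_{k\ge1}\,(1-1/k)\min\{1,|\langle x,e_k\rangle|\},\qquad Tx=m(x)x.$$
The function $m$ is $1$-Lipschitz, and $0\le m(x)<1$ because $\langle x,e_k\rangle\to0$. Hence $T:C\to C$ is $3$-Lipschitz and quasi-nonexpansive, with $\operatorname{Fix}(T)=\{0\}$. The points $s_k=e_1+e_k$, $k\ge2$, satisfy $\|s_k-Ts_k\|=\sqrt2/k\to0$. Yet they converge weakly to $e_1$, which is not fixed.

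We end with the two applications in [5, Theorems 3.5 and 3.7], where the domain requirement holds automatically.

**Corollary 3.7.** *Let $C,F,\varphi,T_i,A$ and $B:C\to H$ be as in Theorem 3.3, and assume (i)–(iv). Replace both resolvents in (3.5) by $P_C$, and replace $I(B,M)$ by $\mathrm{VI}(C,B)$ in the definition of $\Theta$. If $\Theta\ne\emptyset$, then $\{x_n\}$ and $\{u_n\}$ converge strongly to $P_\Theta x_0$.*

*Proof.* Let $M$ be the normal cone mapping of $C$. It is maximal monotone and empty outside $C$, with $J_{M,\lambda}=P_C$ and $I(B,M)=\mathrm{VI}(C,B)$. Apply Theorem 3.3. □

*Remark 3.8.* Let $S:C\to C$ be a $\kappa$-strict pseudocontraction, that is, $0\le\kappa<1$ and
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in C.$$
Expanding the left side shows that $I-S$ is $(1-\kappa)/2$-inverse-strongly monotone. Testing the variational inequality at $y=Sx$ shows that $\mathrm{VI}(C,I-S)=\operatorname{Fix}(S)$. Also $P_C(x-\lambda(I-S)x)=(1-\lambda)x+\lambda Sx$ for $x\in C$ and $\lambda\in[0,1]$. Taking $A$ and $B$ of this form in Corollary 3.7 gives [5, Theorem 3.7] under condition (iv).
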